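# Exact uniform rate of maximum likelihood estimators for sparse logistic model with bounded predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast maximum likelihood estimators converge uniformly over all logistic models which contain a fixed true model and at most $k$ out of $P\ge n$ predictors. The predictors are assumed bounded and well conditioned, $k\to\infty$ and $k\log k\log P=o(n)$. With $L=\log(P/k)$, the worst-case error has exact order $\sqrt{kL/n}+k^{3/2}L/n$. Thus, when the Hessian stability condition of Mielniczuk and Szymanowski (2015) is replaced by boundedness, their condition $k^2\log P=o(n)$ for uniform consistency can be relaxed to $k^{3/2}\log P=o(n)$ and no further. For a suitable design the lower bound is attained by marginal screening followed by Generalized Information Criterion with penalty at most $2\gamma L$, $\gamma<1$. For the probit link the second term is absent.

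## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent observations, with $y_i\in\{0,1\}$ and $x_i=(1,x_{i1},\dots,x_{iP})'$ deterministic or random. Denote by $X$ the matrix with rows $x_i'$ and columns $x_{\cdot j}$, and suppose that

$$\mathscr P(y_i=1|x_i)=F(x_i'\beta_0).\tag{1}$$

Our main interest is the logistic function $F(t)=1/(1+e^{-t})$. A model $s$ is a set of columns containing the intercept, and $|s|$ counts the remaining ones. The true model $s_0$ and its coefficients do not depend on $n$. For $k=k_n$ let $A_0=\{s\supseteq s_0:|s|\le k\}$, and let $\hat\beta(s)$ maximize the log-likelihood $l$ in model $s$. We study

$$E_n=\max_{s\in A_0}\|\hat\beta(s)-\beta_0\|,\tag{2}$$

which bounds the error of refitting after any selection rule with values in $A_0$.

One standard rule has two stages. With $\sigma_i=2y_i-1$, marginal screening (cf [10]) retains the model $\tilde s$ formed by the $k$ predictors with the largest values of $|\sum_i\sigma_ix_{ij}|/\|x_{\cdot j}\|$. Generalized Information Criterion (GIC) then chooses

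$$\hat s=\arg\min_{s\subseteq\tilde s}\Big\{-2\sup_{\operatorname{supp}\beta\subseteq s}l(\beta)+a_n|s|\Big\}.\tag{3}$$

Bounds on (2) underlie the consistency theory of information criteria. The rate $n^{-1/3}$ appears in [8] for constant $k$ and in [16] for growing $k$. Lemma 2 of Mielniczuk and Szymanowski [17] gives $E_n=O_P(k\sqrt{\log P/n})$ when $k^2\log P=o(n)$. These papers assume bounded sparse eigenvalues (condition $C1$ in [17]). They also assume that the Hessian is nearly constant on a ball of fixed radius around $\beta_0$, uniformly over models (condition $C2$). Related results in [4] and [15] rely on smoothness of the Hessian or on small leverages.

For bounded predictors $C2$ holds automatically if $k$ is constant, but not if $k\to\infty$, which is the case motivating [17]. Without $C2$, self-concordance arguments ([1], and Corollary 3.1 in [13]) give the usual rate $\sqrt{k\log P/n}$ as long as $k^2\log P/n$ is small. To our knowledge it was not known whether this restriction is real, or what the rate is beyond it.

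We answer both questions for bounded predictors satisfying $C1$, assuming throughout that

$$P\ge n,\qquad k\to\infty,\qquad k\log k\,\log P=o(n).\tag{4}$$

In the logistic model the worst-case order of $E_n$ is

$$\sqrt{\frac{kL}{n}}+\frac{k^{3/2}L}{n},\qquad L=\log(P/k).\tag{5}$$

Hence the usual rate is guaranteed if and only if $k^2\log P=O(n)$, and uniform consistency if and only if $k^{3/2}\log P=o(n)$. The example giving the lower bound has i.i.d. rows and one relevant predictor, whose coefficient is 1. Rule (3) with $a_n\le2\gamma L$, for a given $\gamma<1$, underestimates this coefficient by an amount of order (5). When $k^{3/2}L/n\to\infty$ the estimate tends to $-\infty$.

The second term in (5) arises because a unit combination of $k$ bounded orthogonal predictors may equal $\sqrt k$ on $n/k$ observations and vanish elsewhere. The logistic loss grows linearly, so a step of length $\rho$ in this direction costs only about $n\rho/\sqrt k$. We arrange that such a step allows the other selected predictors to gain about $kL$ by fitting noise. The effect depends on the tails of $F$, and we find the exact rate for a scale of links between logit and probit.

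## 2 Main results

We assume that $F$ is a twice continuously differentiable distribution function with $F'>0$, $F(-t)=1-F(t)$ and $\log F$ concave. We also assume that $-\log F(-t)\asymp t^\alpha$ as $t\to\infty$, for some $\alpha\in[1,2]$. Logit has $\alpha=1$ and probit has $\alpha=2$. The log-likelihood is $l(\beta)=\sum_i\log F(\sigma_ix_i'\beta)$. For $u\in\mathbb R^{P+1}$ we write $\Delta(u)=l(\beta_0+u)-l(\beta_0)$ and $v_i=x_i'u$. Put

$$r=\sqrt{kL/n},\qquad \rho=\max\{r,\ k^{-1/2}(kr^2)^{1/\alpha}\},\qquad \phi(t)=\min(t^2,|t|^\alpha).$$

For $\alpha=1$ the order of $\rho$ is (5), and for $\alpha=2$ we have $\rho=r$. By (4), $L\to\infty$ and $r\to0$. Note that

$$\phi(\sqrt k\rho)=kr^2,\qquad \phi(ct)\le c\,\phi(t)\quad\text{for }0\le c\le1.\tag{6}$$

Two lemmas are needed for the upper bound. The first combines averaging of densities (cf [18]) with the bound on the sum of maximized likelihoods by the number of cells of a hyperplane arrangement (cf Lemma 2.2 in [7]).

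**Lemma 1.** *Let $X$ be deterministic, $\max_i|x_i'\beta_0|\le B$ and $M\ge0$. For large $n$, with probability at least $1-e^{-kL}$, every $u$ with at most $2k$ nonzero coordinates and $\Delta(u)\ge-MkL$ satisfies*

$$\sum_{i=1}^n\min(v_i^2,1)+\sum_{i:\,\sigma_iv_i<0}\phi(v_i)\le CkL,\tag{7}$$

*where $C$ depends only on $F$, $B$ and $M$.*

*Proof.* Let $\eta_i=x_i'\beta_0$ and $q_i(u)=[F(\eta_i)+F(\eta_i+v_i)]/2$. For independent uniform variables $U_i$ let $Q_u$ be the law of the pattern $(1\{U_i\le q_i(u)\})_{i\le n}$. Then $Q_0$ is the law of $Y=(y_i)$. With $u$ ranging over $2k$-sparse vectors,

$$E\sup_u\frac{Q_u(Y)}{Q_0(Y)}=\sum_y\sup_uQ_u(y)\le\sum_y\mathscr P(\text{some }u\text{ produces pattern }y).$$

The right side is the expected number of patterns. Given $U_i$, the set $\{u:U_i\le q_i(u)\}$ is a half-space, the whole space or empty. Since $n$ half-spaces in $\mathbb R^{2k}$ produce at most $(en/2k)^{2k}$ patterns, the total number is at most $\binom{P+1}{2k}(en/2k)^{2k}\le e^{5kL}$ for large $n$.

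Let $d_i=\log F(\sigma_i(\eta_i+v_i))-\log F(\sigma_i\eta_i)$, so that $Q_u(Y)/Q_0(Y)=\prod_i(1+e^{d_i})/2$. By Markov's inequality, with probability at least $1-e^{-kL}$, all $2k$-sparse $u$ satisfy

$$\tfrac12\Delta(u)+\sum_i\log\cosh(d_i/2)\le6kL.$$

The function $\log F$ is increasing and its derivative is bounded away from zero on $[-B-1,B+1]$. Hence $|d_i|\ge c\min(|v_i|,1)$. If $\sigma_iv_i\le-1$, the tail condition gives moreover $|d_i|\ge c|v_i|^\alpha$. As $\log\cosh(t/2)\ge c\min(t^2,|t|)$, inequality (7) follows. ∎

Large values of $v_i$ are controlled by (7) only where $\sigma_iv_i<0$. The next lemma shows that these observations carry a fixed share of $\|Xu\|^2$. It is a one-sided relative of restricted isometry bounds for sampled rows, whose optimal order was obtained by entropic descent in [6], and we claim no novelty for that order. The proof uses dyadic levels as in [11] and the potential of the exponentiated gradient algorithm [12].

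**Lemma 2.** *Let $X$ be deterministic with $|x_{ij}|\le1$, let $0<q\le\mathscr P(y_i=1)\le1-q$ and $b=\log(2P+2)\le n$. With probability at least $1-1/P$, for all $u$,*

$$\sum_{i:\,\sigma_iv_i<0}v_i^2\ge\frac q{96}\|Xu\|^2-4\|u\|_1^2\,b\log(2n/b).\tag{8}$$

*Proof.* Assume $\|u\|_1=1$. Then $v_i=\tilde x_i'\pi^*$, where $\tilde x_i=(x_i,-x_i)$ and $\pi^*=(u_+,u_-)$ is a probability vector. Start from the uniform vector $\pi$. In each round $j=1,2,\dots$ visit $i=1,\dots,n$ in turn and do the following, carrying $\pi$ over from round to round.

- Record $\hat v_{ji}=\tilde x_i'\pi$.
- Put $\omega_{ji}=\operatorname{sign}(v_i-\hat v_{ji})$ if $|v_i-\hat v_{ji}|>2^{-j}$, and $\omega_{ji}=0$ otherwise.
- Multiply each coordinate $\pi_h$ by $\exp(2^{-j}\omega_{ji}\tilde x_{ih})$ and renormalize.

Initially $KL(\pi^*\|\pi)\le b$. By Hoeffding's lemma, a step with $\omega_{ji}\ne0$ decreases this divergence by at least $2^{-j}|v_i-\hat v_{ji}|-4^{-j}/2\ge4^{-j}/2$. If $\nu_j$ is the number of such steps in round $j$, then

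$$\sum_j4^{-j}\nu_j\le2b.\tag{9}$$

Let $D_j=\{i:\omega_{ji}=0,\ |\hat v_{ji}|\ge2^{1-j}\}$ and $W_j=\#\{i\in D_j:\sigma_i\hat v_{ji}<0\}$. The set $D_j$ and the numbers $\hat v_{ji}$ depend on $u$ only through the array of symbols $\omega$ from the first $j$ rounds. For a fixed array, $E\exp(q|D_j|/2-W_j)\le1$, because $1-q(1-e^{-1})\le e^{-q/2}$.

Give this array the weight $e^{-2jb}(b/2n)^{\nu_1+\dots+\nu_j}$. The total weight of all arrays is at most $\sum_je^{-2jb}(1+b/n)^{jn}\le\sum_je^{-jb}\le1/P$. By Markov's inequality and the union bound, with probability at least $1-1/P$, for all $u$ and $j$,

$$W_j\ge\frac q2|D_j|-2jb-(\nu_1+\dots+\nu_j)\log(2n/b).\tag{10}$$

If $i\in D_j$, then $|v_i|\ge2^{-j}$ and $v_i$ has the sign of $\hat v_{ji}$. Thus $\sum_j4^{-j}W_j\le\frac43\sum_{\sigma_iv_i<0}v_i^2$. Moreover $|D_j|\ge\#\{i:|v_i|\ge3\cdot2^{-j}\}-\nu_j$ and $|v_i|\le1$, so $\sum_j4^{-j}|D_j|\ge\|Xu\|^2/36-2b$. Summing (10) with weights $4^{-j}$ and using (9) we obtain

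$$\frac43\sum_{\sigma_iv_i<0}v_i^2\ge\frac q{72}\|Xu\|^2-qb-\frac89b-\frac83b\log(2n/b).$$

This implies (8), as $q\le1/2$ and $\log(2n/b)\ge\log2$. ∎

We impose two conditions on the design.

$B1$: $|x_{ij}|\le1$ for all $i,j$ and large $n$.

$B2$: There are constants $0<C_1\le C_2<\infty$ such that, with probability tending to 1, all eigenvalues of the matrices $n^{-1}X_{s\cup s_0}'X_{s\cup s_0}$, $|s|\le k$, lie in $[C_1,C_2]$.

*Remark 1.* Under $B1$ the true probabilities are bounded away from 0 and 1. Thus $B2$ is the eigenvalue condition $C1$ of [17], with constants not depending on the confidence level. If $C2$ is assumed as well, the rate in Lemma 2 of [17] improves to $\sqrt{k\log P/n}$ whenever $k\log P=o(n)$. Indeed, by Hoeffding's inequality the largest coordinate of the score is $O_P(\sqrt{n\log P})$. Its norm is therefore $O_P(\sqrt{kn\log P})$ uniformly over $A_0$, and the concavity argument of [17] applies. So the second term in (5) is the price of dropping $C2$.

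**Theorem 1.** *Assume (4), $B1$ and $B2$, and let $M\ge0$. There is a constant $C$ such that, with probability tending to 1, every $\beta$ supported on a model with $|s|\le k$ and satisfying $l(\beta)\ge l(\beta_0)-MkL$ obeys $\|\beta-\beta_0\|\le C\rho$. In particular $E_n=O_P(\rho)$.*

*Proof.* Condition on $X$ satisfying the bounds in $B1$ and $B2$. For large $n$ the vector $u=\beta-\beta_0$ is $2k$-sparse, so $|v_i|\le\|u\|_1\le\sqrt{2k}\|u\|$. By (4), $(n/b)/(k\log k)\to\infty$, whence $kb\log(2n/b)=o(n)$. Lemma 2 and $B2$ then give $\sum_{\sigma_iv_i<0}v_i^2\ge cn\|u\|^2$.

Since $\phi(t)/t^2$ is nonincreasing in $|t|$, Lemma 1 yields for $u\ne0$

$$CkL\ge\sum_{\sigma_iv_i<0}\phi(v_i)\ge\frac{\phi(\sqrt{2k}\|u\|)}{2k\|u\|^2}\,cn\|u\|^2\ge\frac{cn}{2k}\,\phi(\sqrt k\|u\|).$$

Thus $\phi(\sqrt k\|u\|)\le C'kr^2$ for some $C'\ge1$, and (6) gives $\|u\|\le C'\rho$. In any model $s\in A_0$ the set $\{l\ge l(\beta_0)\}$ is therefore nonempty and compact, and it contains $\hat\beta(s)$. ∎

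*Remark 2.* Theorem 1 also covers the minimizer of GIC with $0\le a_n=O(L)$ over any family of models of size at most $k$ which contains a member of $A_0$. The family may depend on the data.

For the lower bound we need some standard properties of random signs.

**Lemma 3.** *Let $n/8\le N\le n/2$ and $P/2\le|G|\le P$, and let $\xi_{ij}$, $i\le N$, $j\in G$, be independent uniform signs.*

*(a) Put $v_i=\theta_0+\sum_{j\in G}\theta_j\xi_{ij}$ and fix $M\ge1$. Uniformly over unit vectors $\theta$ with at most $k+1$ nonzero coordinates,*

$$\frac1N\sum_iv_i^2=1+o_P(1),\qquad\frac1N\sum_i\min(v_i^2,M)\ge1-\frac3{4M}-o_P(1).$$

*(b) For fixed signs $\sigma_i$ let $S_j=\sum_i\sigma_i\xi_{ij}$ and $S=\sqrt{2NL}$. If $J$ indexes the $k'\le k$ largest $S_j$, then $\sum_{j\in J}(S_j-S)^2=o_P(kS^2)$.*

*Proof.* (a) Multiplying each row $(1,(\xi_{ij})_j)$ by an independent sign leaves $v_i^2$ unchanged and makes all entries independent signs. Such a matrix, divided by $\sqrt N$, has restricted isometry constant of order $k+1$ tending to zero in probability when $kL=o(N)$ (Theorem 5.2 in [3]). This is the first claim.

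Next, $\min(t^2,M)\ge t^2-t^4/(4M)$ and $Ev_i^4\le3$, so the second average has mean at least $1-3/(4M)$. The function $\min(t^2,M)$ is $2\sqrt M$-Lipschitz and $\|\theta\|_1\le\sqrt{k+1}$. By symmetrization and contraction [14], the expected uniform deviation from the mean is at most

$$8\sqrt{M(k+1)}\;E\max_j\Big|\frac1N\sum_i\xi_{ij}\Big|=O\big(\sqrt{k\log P/n}\big)\to0.$$

(b) Fix $\varepsilon\in(0,1)$. By the moderate deviation principle (Theorem 3.7.1 in [9]), $\log\mathscr P(S_j\ge t\sqrt N)\sim-t^2/2$ when $t\to\infty$ and $t=o(\sqrt N)$. Hence the number of $j$ with $S_j\ge(1-\varepsilon)S$ is binomial with mean at least $\frac k2\exp\{L-(1-\varepsilon)^2L(1+o(1))\}$, which is of larger order than $k$. With probability tending to 1 we thus have $\sum_J(S-S_j)_+^2\le\varepsilon^2kS^2$. On the other hand, Hoeffding's inequality gives

$$E\sum_{j\in G}(S_j-S)_+^2\le P\int_0^\infty2te^{-(S+t)^2/2N}dt\le2NPe^{-L}=kS^2/L.\qquad∎$$

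The next theorem is our main result. Many small equal loadings on a common direction were used in [5] and [2] to shift a least squares coefficient by selection. Here such a shift is amplified by the factor $\rho/r$.

**Theorem 2.** *Assume (4) and fix $\gamma\in(0,1)$. Let $\beta_{0,1}=1$ and let all other coefficients be zero. There are designs with i.i.d. rows, satisfying $B1$ and $B2$, for which the following holds with probability tending to 1. The screened model $\tilde s$ belongs to $A_0$ and, for every penalty $0\le a_n\le2\gamma L$ in (3),*

$$\hat\beta_1(\tilde s)\le1-\rho,\qquad\hat\beta_1(\hat s)\le1-\rho.\tag{11}$$

*In particular $\mathscr P(E_n\ge\rho)\to1$.*

*Proof.* Let $\psi(t)=\log(2F(t))$ and $\lambda=\psi'(0)>0$. Symmetry of $F$ gives $\psi''(0)=-\lambda^2$. Concavity and the tail condition give

$$\lambda t-C_F\phi(t)\le\psi(t)\le\lambda t\tag{12}$$

for a constant $C_F$. Put $\delta=(1-\gamma)/2$. Fix $0<\varepsilon\le\lambda/4$ so small that $16C_F\varepsilon/(\delta\lambda)\le\delta/4$, and let $\tau=r/(\varepsilon\rho)\le1/\varepsilon$. A constant $K\ge2$ will be chosen in Step 4.

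Let $m$ be the power of two with $\delta k/8<m\le\delta k/4$. Split $\{2,\dots,P\}$ into a set $H$ of size $m$ and its complement $G$. Let $(h_{zj})$, $z\le m$, $j\in H$, be a Hadamard matrix whose first row consists of ones. Then $\sum_{j\in H}h_{zj}=m1\{z=1\}$.

To generate an observation, draw independently a uniform group label in $\{1,2,3,4\}$, a uniform $z\in\{1,\dots,m\}$, and uniform signs $w$ and $g_j$, $j\in G$. The predictors equal $w$ times the entries of the following table.

| group | predictor 1 | $j\in H$ | $j\in G$ |
|---|---|---|---|
| 1 | 0 | $h_{zj}$ | 0 |
| 2 | 0 | 0 | $g_j$ |
| 3 | 0 | $K\tau/\sqrt k$ | $K/\sqrt k$ |
| 4 | 1 | $-K/\sqrt k$ | $1/\sqrt k$ |

Condition $B1$ holds since $k\to\infty$. Write $t_H=k^{-1/2}\sum_Hu_j$ and $t_G=k^{-1/2}\sum_Gu_j$. Then $x'u=u_0+wf$, where in the four groups $f$ equals respectively

$$\sum_Hu_jh_{zj},\qquad\sum_Gu_jg_j,\qquad K(\tau t_H+t_G),\qquad u_1-Kt_H+t_G.\tag{13}$$

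Let $I_1,\dots,I_4$ be the sets of observations in the four groups and $N=|I_2|$. In groups 1–3 the responses are fair coins independent of the predictors. Given the labels and the responses, Lemma 3 therefore applies to $x_{ij}$, $i\in I_2$, $j\in G$.

Divide group 1 into $2m$ cells according to $(z,w)$, and each of groups 3 and 4 into two cells according to $w$. The vector $x_i$ is constant on each cell. As $m\log m=o(n)$, Chernoff's bound shows that, with probability tending to 1, $N$ and all cell sizes lie between half and twice their means. We work on this event.

*Step 1: $B2$ holds.* Let $u$ be supported on $s\cup s_0$ with $|s|\le k$. By the bounds on cell sizes and Lemma 3(a), with probability tending to 1, $\|Xu\|^2/n$ is for all such $u$ within a factor of 3 of

$$E(x'u)^2=u_0^2+\tfrac14\big\{\|u_H\|^2+\|u_G\|^2+K^2(\tau t_H+t_G)^2+(u_1-Kt_H+t_G)^2\big\}.$$

Since $|t_H|\le\|u_H\|$, $|t_G|\le\|u_G\|$ and $\tau\le1/\varepsilon$, this expression lies between two positive constant multiples of $\|u\|^2$.

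*Step 2: the screened model.* Let $T_j=\sum_i\sigma_ix_{ij}$ and $W=\sum_{I_3}\sigma_iw_i=O_P(\sqrt n)$. We have $T_1/n\to(2F(1)-1)/4>0$ in probability, and

$$T_j=\frac{K(\tau W-T_1)}{\sqrt k}+\sum_{I_1}\sigma_ix_{ij}\quad(j\in H),\qquad T_j=\frac{T_1+KW}{\sqrt k}+S_j\quad(j\in G),$$

where $S_j=\sum_{I_2}\sigma_ix_{ij}$. By Hoeffding's inequality the last terms in both formulas are uniformly $O_P(\sqrt{n\log P})=o_P(n/\sqrt k)$. Moreover $\|x_{\cdot j}\|^2=(1/4+o_P(1))n$ uniformly in $j\ge1$, and these norms coincide for all $j\in G$.

As $K\ge2$ and $K/\sqrt k\to0$, with probability tending to 1 screening ranks predictor 1 first, then all of $H$, and then $G$ in decreasing order of $S_j$. Thus $\tilde s=\{0,1\}\cup H\cup J\in A_0$, where $J$ indexes the $k-1-m$ largest $S_j$.

*Step 3: some $u$ supported on $\tilde s$ has $\Delta(u)\ge(1-\delta)kL$.* Take $u_0=0$ and $u_j=S/(\lambda N)$ for $j\in J$, where $S=\sqrt{2NL}$. Then $0<t_G\le\|u_J\|\le4r/\lambda$. Choose equal coordinates on $H$ so that $t_H=-t_G/\tau$, and put $u_1=Kt_H-t_G$. By (13), groups 3 and 4 contribute nothing to $\Delta(u)$.

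In group 2 write $\psi(t)=\lambda t-\lambda^2t^2/2+R(t)$, where $|R(t)|\le Ct^2$ and $R(t)=o(t^2)$ as $t\to0$. Fix $M\ge1$. Since $\|u_J\|\to0$, the terms with $v_i^2\le2M\|u_J\|^2$ contribute $o_P(N\|u_J\|^2)$ to $\sum_{I_2}|R(\sigma_iv_i)|$. By Lemma 3(a) the other terms contribute at most

$$2C\sum_{I_2}(v_i^2-M\|u_J\|^2)_+\le2CN\|u_J\|^2\Big(\frac3{4M}+o_P(1)\Big).$$

As $M$ is arbitrary and $N\|u_J\|^2=O(kL)$, the remainder is $o_P(kL)$. By Lemma 3 the contribution of group 2 equals

$$\frac SN\sum_JS_j-\frac{\lambda^2}2N\|u_J\|^2+o_P(kL)=|J|L+o_P(kL)\ge(1-\delta/4-o_P(1))kL.$$

In group 1, $v_i=0$ unless $z_i=1$. There are at most $n/(2m)\le4n/(\delta k)$ such observations, and for them $v_i=-w_iV$ with

$$V=\sqrt k\,t_G/\tau\le(4\varepsilon/\lambda)\sqrt k\rho.$$

By (12) and (6), their contribution is at least

$$-\lambda V\Big|\sum_{i\in I_1,\,z_i=1}\sigma_iw_i\Big|-C_F\frac{4n}{\delta k}\cdot\frac{4\varepsilon}\lambda kr^2\ge-O_P(\sqrt n\rho)-\frac\delta4kL.$$

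Finally $\rho\le r+\sqrt kr^2$, so $\sqrt n\rho\le\sqrt{kL}+kL\sqrt{k/n}=o(kL)$. Hence $\Delta(u)\ge(1-\delta)kL$ with probability tending to 1.

*Step 4: every $u$ supported on $\tilde s$ with $\Delta(u)\ge\delta kL$ has $u_1\le-\rho$.* All bounds in this step hold uniformly in such $u$ with probability tending to 1. Lemma 1 with $B=1$ and $M=0$ gives $\sum_i\min(v_i^2,1)\le Cnr^2$, where $C$ depends only on $F$. Each cell of groups 3 and 4 has at least $n/16$ observations. In group 2, Lemma 3(a) with $M=1$ gives

$$\sum_{I_2}\min(v_i^2,1)\ge\frac N5\min(u_0^2+\|u_J\|^2,1).$$

As $r\to0$, it follows from (13) that

$$\max\big\{|u_0|,\ \|u_J\|,\ K|\tau t_H+t_G|,\ |u_1-Kt_H+t_G|\big\}\le C_*r,\tag{14}$$

where $C_*$ depends only on $F$, and in particular not on $K$.

Consider a cell of size $n_c$ with success probability $p_c$ and observed frequency $\bar y_c$. Whatever $u$ is, its contribution to $\Delta(u)$ is at most

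$$n_cKL(\bar y_c\|p_c)\le\frac{n_c(\bar y_c-p_c)^2}{p_c(1-p_c)},$$

and the last expression has mean 1. Hence groups 1, 3 and 4 together contribute at most $O_P(m)=o_P(kL)$. By (12), group 2 contributes at most

$$\lambda\Big(\sqrt kS\,t_G+u_0\sum_{I_2}\sigma_i+\sum_Ju_j(S_j-S)\Big).$$

We have $\sqrt kS\le nr$. By (14), Lemma 3(b) and the Schwarz inequality, the last two terms are $O_P(r\sqrt n)+o_P(nr^2)=o_P(kL)$. Thus $\Delta(u)\ge\delta kL$ forces $t_G\ge\delta r/(2\lambda)$.

If $K\ge4\lambda C_*/\delta$, the third bound in (14) yields $\tau t_H\le-\delta r/(4\lambda)$, that is $t_H\le-\varepsilon\delta\rho/(4\lambda)$. The fourth bound then gives

$$u_1\le Kt_H-t_G+C_*r\le-\Big(\frac{K\varepsilon\delta}{4\lambda}-C_*\Big)\rho.$$

This is at most $-\rho$ for a sufficiently large constant $K$.

*Step 5: conclusion.* By Step 3, the supremum of $l-l(\beta_0)$ in model $\tilde s$ is at least $(1-\delta)kL$. Comparing the values of GIC at $\hat s$ and $\tilde s$, the supremum in model $\hat s$ is at least $(1-\delta)kL-a_nk/2\ge\delta kL$. Both suprema are attained by Theorem 1, and Step 4 gives (11). ∎

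**Corollary 1.** *Assume (4), and consider all fixed true models and all designs satisfying $B1$ and $B2$. If $\alpha<2$, then*

*(i) $E_n=O_P(\sqrt{kL/n})$ for all of them if and only if $k^2\log P=O(n)$;*

*(ii) $E_n=o_P(1)$ for all of them if and only if $k^{2-\alpha/2}\log P=o(n)$.*

*If $\alpha=2$, in particular for the probit link, $E_n=O_P(\sqrt{kL/n})$ in the whole range (4).*

*Proof.* By Theorems 1 and 2, the two properties are equivalent to $\rho=O(r)$ and $\rho\to0$ respectively. For $\alpha<2$ these mean $k^2L=O(n)$ and $k^{2-\alpha/2}L=o(n)$. Either condition implies $k\le n^c\le P^c$ for some $c<1$ and large $n$, so $L$ may be replaced by $\log P$. For $\alpha=2$ we have $\rho=r$. ∎

*Remark 3.* In the logistic model with $\log P\asymp n^\kappa$, $0<\kappa<1$, the range $k=o(n^{(1-\kappa)/2})$ of [17] becomes $k=o(n^{2(1-\kappa)/3})$, and the exponent is optimal under $B1$ and $B2$. For such $P$, Theorem 2 covers AIC, BIC and EBIC with any constant below 1, applied after screening. The second term in (5) disappears if the likelihood is maximized subject to $\max_i|x_i'\beta|\le B'$, for a constant $B'\ge\max_i|x_i'\beta_0|$. Indeed, (7) and $B2$ then give the rate $\sqrt{kL/n}$ uniformly over $A_0$. For the minimizer of GIC over all models of size at most $k$, without screening, we have proved only the upper bound of Remark 2, and we do not know whether it is attained.
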